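\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac12}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\Pm}{{\cal P}_m}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Strictly Convex Homogeneous Formulations of Singular Quadratic Programs Can Require Linearly Many Copies of the Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Homogeneous QP (HQP) of Raghunathan turns a strictly convex Quadratic Program (QP) into an always feasible, strictly convex QP that contains the constraints once. Linear programs have such a formulation with two copies of the constraints. We show that general convex QPs need an unbounded number of copies. We consider formulations whose constraints are fixed linear inequalities together with copies of the homogenized feasible cone or its dual. The objective must be convex and continuous in the data, and the optimal solution must be unique and yield a minimizer through a continuous output. For a QP with objective $\half y^TCy+c^Ty$, $n$ variables and $m$ inequalities that define a full-dimensional polytope, we prove that: (i) at least $(m-2n-2)/4$ copies are necessary if $2\le\rank[C\ c]\le n-1$; (ii) two copies suffice for every other rank; and (iii) the lower bound is tight up to a constant factor for $n=3$. Whenever the rank is at least two, the same lower bound holds for describing the minimizers by linear constraints of this kind alone.
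\end{abstract}

\section{Introduction}\label{sec:intro}

Model predictive control and branch-and-bound methods generate long sequences of convex Quadratic Programs (QPs), some of which are infeasible. Several popular solvers for these problems, such as the dual active-set method~\cite{GI} and methods based on nonnegative least squares~\cite{Bem16}, require strict convexity. Yet the Hessian is singular whenever a variable is unweighted or is penalized only linearly. It is therefore desirable to replace a given QP by a single problem that is always feasible, is strictly convex, and returns an exact minimizer when one exists.

Such a replacement is known in two cases. When the reduced Hessian is positive definite, Raghunathan~\cite{Rag} multiplies the affine terms by a new variable $\tau\ge0$ and obtains the Homogeneous QP (HQP). The HQP is always feasible, keeps a positive definite reduced Hessian, and has $\tau=0$ at its solution exactly when the QP is infeasible. It is closely related to the least-distance reduction of Lawson and Hanson~\cite{LH}. When the Hessian is zero, one can instead project onto the homogeneous primal-dual cone of Goldman and Tucker~\cite{GT}; see~\cite{DHR} for a related reduction. The first construction contains the constraint matrix once and the second contains it twice.

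Between these two cases, the standard approaches each give something up. The homogeneous model of Andersen and Ye~\cite{AY}, on which the solvers in~\cite{OD,EIQP,CPO} are built, contains a nonlinear equation. Proximal methods solve a sequence of strictly convex problems~\cite{Bem18}. Hong and Verma~\cite{HV} reduce convex QP to a nearest point problem, but their perturbation argument depends on the encoding length of the data. Even for linear programs, regularization is exact only below a data-dependent threshold~\cite{MM}. We are not aware of an earlier lower bound that explains this gap.

In this paper, we count the copies of the constraints that an exact and uniquely solvable formulation needs. A copy is a constraint that places a vector in the homogenized feasible cone or in its dual. The objective may be any convex function that depends continuously on the data, and fixed linear constraints may be added freely. For QPs over full-dimensional polytopes with $m$ inequalities, the answer is governed by the number of linear forms on which the objective depends. In three variables it is as follows.
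\begin{center}
\begin{tabular}{l|ccc}
Objective in $\R^3$ & $y_1^2$ & $y_1^2+y_2^2$ & $y_1^2+y_2^2+y_3^2$\\\hline
Number of copies & at most $2$ & $\Theta(m)$ & at most $1$
\end{tabular}
\end{center}
The lower bound holds in every dimension $n\ge3$, for every objective that depends on at least $2$ and at most $n-1$ linear forms. Thus, within this class of formulations, the definiteness assumption of~\cite{Rag} cannot be dropped while retaining strict convexity, unless the number of inequalities grows from $m$ to $\Omega(m^2)$ for fixed $n$. The bound does not cover hard constraints that combine individual slacks or multipliers, or parameters that depend discontinuously on the data.

The proof hides the optimal facet inside nested neighborhoods, in the spirit of the adversary arguments of~\cite{NY}. The copies are not sequential queries, however, since they are all coupled in one linear system. We deal with the coupling by pairing a solution for one polytope with the multipliers for another.

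The remainder is arranged as follows. \S\ref{sec:problem} defines the formulations and \S\ref{sec:few} treats the cases in which two copies suffice. \S\ref{sec:lower} proves the lower bounds. \S\ref{sec:upper} gives a matching construction, and \S\ref{sec:concl} lists open questions.

\emph{Notation}. We write $(y,\tau)$ for a stacked column vector and $e_i$ for a coordinate vector. Vector inequalities hold componentwise. A row $a^T$ of a matrix is identified with the affine function $y\mapsto a^T(y,1)$, and is \emph{active} at $x$ if $a^Tx=0$. The dual of a cone $K$ is $K^*$, and $\times$ between vectors of $\R^3$ is the cross product.

\section{Problem Formulation}\label{sec:problem}

We study the problems
\begin{equation}\label{qp}
\QP(A):\qquad \min_{y\in\R^n}\ \phi(y)=\half y^TCy+c^Ty\quad\text{s.t.}\quad A(y,1)\ge0,
\end{equation}
where $C\succeq0$ and $c$ are fixed and $A\in\R^{m\times(n+1)}$ varies. The QP of~\cite{Rag} takes this form once its equalities are eliminated, and Assumption~2 of that paper then reads $C\succ0$. Let
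\[
d=\rank[C\ c].
\]
The objective is constant along the subspace $\{v\mid Cv=0,\ c^Tv=0\}$, which has dimension $n-d$. Any two minimizers of $\QP(A)$ differ by a vector in this subspace. We denote by $\Pm$ the set of matrices $A$ for which the feasible set of~\eqref{qp} is bounded and has nonempty interior.

A \emph{formulation with $k$ copies} is a problem
\begin{subequations}\label{form}
\begin{align}
\min_{u,\nu}\quad& g(u,\nu,A)\label{form.obj}\\
\text{s.t.}\quad& Bu\ge b,\label{form.fix}\\
& AU_ju\ge0, && j\in J,\label{form.pri}\\
& A^T\nu_j=U_ju,\quad \nu_j\ge0, && j\in J^*,\label{form.dual}
\end{align}
\end{subequations}
together with an \emph{output} $(\yhat,\tauhat)\in\R^{n+1}$. Here $J$ and $J^*$ are disjoint, $|J|+|J^*|=k$, and $\nu=(\nu_j)_{j\in J^*}$. The feasible set of~\eqref{form} is denoted by $S(A)$. The following assumptions are in force throughout.

\begin{assumption}\label{as:fixed}
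The data $B$, $b$ and $U_j$ may depend on $m$, $C$ and $c$, but not on $A$.
\end{assumption}
\begin{assumption}\label{as:cont}
The function $g$ is finite, continuous in $(u,\nu,A)$ and convex in $(u,\nu)$. The output is a continuous function of $(u,\nu,A)$.
\end{assumption}

The sizes of $u$ and $B$ are unrestricted, and occurrences of $A$ in the objective are not counted. Penalty terms, regularization and continuously chosen parameters are therefore free. The substantive restriction is that the hard constraints see $A$ only through the cone $\{x\mid Ax\ge0\}$ and its dual.

We use two notions of correctness.
\begin{itemize}
\item The formulation is \emph{exact} at $A$ if~\eqref{form} has exactly one optimal solution, and at this solution $\tauhat>0$ and $\yhat/\tauhat$ minimizes $\QP(A)$.
\item Suppose that the output is a fixed linear function of $u$. The constraints \emph{describe} $\QP(A)$ if some point of $S(A)$ has $\tauhat>0$, and $\yhat/\tauhat$ minimizes $\QP(A)$ at every such point.
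\end{itemize}
The optimal solution is unique whenever $g$ is quadratic with a positive definite reduced Hessian, as in Assumption~4 of~\cite{Rag}.

Finally, we recall the strict complementarity theorem~\cite{GT} for a zero objective. If the system $Mz\ge h$, $M_0z=h_0$ is feasible, then there are a solution $\bar z$ and multipliers $\lambda\ge0$ and $\eta$ such that
\begin{equation}\label{gt}
\lambda+M\bar z-h>0,\qquad \lambda^T(Mz-h)+\eta^T(M_0z-h_0)=0\quad\text{for all }z.
\end{equation}

\section{Formulations with One or Two Copies}\label{sec:few}

This section collects the easy cases. They are essentially known, and are included to locate the lower bound.

\begin{lemma}\label{lem:proj}
Suppose that $b=0$ and that the output is a fixed linear function of $u$. Let $g=\|u\|^2+\|\nu\|^2-\tauhat$. Then~\eqref{form} is always feasible and has a unique optimal solution. This solution has $\tauhat>0$ iff some point of $S(A)$ does. In particular, the formulation is exact at $A$ whenever its constraints describe $\QP(A)$.
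\end{lemma}
\begin{proof}
The set $S(A)$ is a closed convex cone and $g$ is strongly convex. Points with $\tauhat\le0$ have $g\ge0$, while small multiples of a point with $\tauhat>0$ have $g<0$.
\end{proof}

\begin{proposition}\label{prop:few}
If $d=n$, some formulation with one copy is exact on $\Pm$. If $d\le1$, some formulation with two copies and a strictly convex quadratic objective is exact at every $A$ for which $\QP(A)$ has a minimizer, and returns $\tauhat=0$ at all other $A$.
\end{proposition}
\begin{proof}
If $d=n$ then minimizers are unique, so $\QP(A)$ itself serves, with $\tauhat=1$. If $C=0$, apply Lemma~\ref{lem:proj} to the Goldman--Tucker system
\[
A(y,\tau)\ge0,\quad\tau\ge0,\quad A^T\nu=(\tau c,\kappa),\quad\nu\ge0,\quad c^Ty+\kappa\le0 .
\]
By linear programming duality, its solutions with $\tau>0$ are the scaled primal-dual optimal pairs. If $d=1$ and $C\ne0$, then $\phi$ equals $\half(a^Ty+a_0)^2$ up to a constant. The minimizers are then those of the linear program $\min\{s\mid s\ge\pm(a^Ty+a_0),\ A(y,1)\ge0\}$. Its Goldman--Tucker system again contains $A$ and $A^T$ once each.
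\end{proof}

\begin{remark}\label{rem:hqp}
In our notation, the HQP of~\cite{Rag} is the formulation with one copy
\[
\min\ \half y^TCy+\tau c^Ty+\tfrac{\theta}{2}(\tau^2-2\tau)\quad\text{s.t.}\quad A(y,\tau)\ge0,\ \tau\ge0 .
\]
Suppose that $c=Cv$ and $\theta>v^TCv$. The objective is then convex, and it is strictly convex if $C\succ0$. It is nonnegative when $\tau=0$. Its minimum on the ray through $(y,1)$ is $-\theta^2/(2\theta+4\phi(y))$, which is negative and increasing in $\phi(y)$. Hence the HQP recovers minimizers and detects infeasibility even if $C$ is singular. For these objectives, uniqueness is the only property that is lost.
\end{remark}

\section{Lower Bound on the Number of Copies}\label{sec:lower}

Assume in this section that $d\ge2$. An invertible affine change of $y$ multiplies $A$ on the right by a fixed invertible matrix, which can be absorbed into $U_j$, $g$ and the output. By diagonalizing $C$ and completing squares, we may therefore assume that $y=(\xi,w)$ with $\xi\in\R^2$, and that
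\begin{equation}\label{normal}
\phi(y)=\phi_0(\xi)+\half w^TDw,\qquad \phi_0(\xi)=\half(\xi_1^2+\xi_2^2)\quad\text{or}\quad\phi_0(\xi)=\half\xi_1^2+\xi_2 .
\end{equation}
Here $D\succeq0$ is diagonal. The first form of $\phi_0$ applies when $c$ is in the range of $C$ and the second otherwise. If $d<n$, we arrange that $\phi$ does not depend on $y_n$.

\S\ref{sec:hard} constructs a tree of polytopes. \S\ref{sec:stable} shows that, for one of them, a system with few copies is insensitive to the optimal facet. \S\ref{sec:bounds} deduces the lower bounds.

\subsection{The hard instances}\label{sec:hard}

Let $\Gamma=\{p\in[-1,1]^2\mid\phi_0(p)=\half\}$, which is a circle or a parabolic arc. For $p\in\Gamma$ define
\[
\alpha_p(\xi)=\nabla\phi_0(p)^T(\xi-p).
\]
Then $\alpha_p(p)=0$, and $\alpha_p(q)<0$ for all $q\in\Gamma\setminus\{p\}$. Let $\sigma_p$ be an affine function on $\R^2$ that vanishes at $p$ and is linearly independent of $\alpha_p$.

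\begin{lemma}\label{lem:tree}
Let $L,N\ge1$ and $m\ge2n+2L+1$. Consider the tree of depth $L$ in which every non-leaf node has $N+1$ children. One can assign a level in $\{0,\dots,L+1\}$ to each row index, and a matrix $A\in\Pm$ to each leaf, so that the following hold.
\begin{enumerate}[(H1)]
\item The rows of level $0$ are common to all leaves and define the box $[-2,2]^n$. The rows of level $\ell\in\{1,\dots,L\}$ are functions of $\xi$ that depend only on the ancestor at depth $\ell$.
\item Row $m$ is the only row of level $L+1$. It equals $\alpha_p$ for some $p\in\Gamma$, and all other rows are positive at $y=(p,0)$.
\item The nonzero levels of the rows active at any feasible point differ by at most one.
\item Suppose that the paths to $A$ and $A'$ first differ at depth $\ell$. If a row of $A$ of level greater than $\ell$ is active at a feasible point $y$ of $\QP(A)$, then all rows of $A'$ of level greater than $\ell$ are negative at $y$.
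\end{enumerate}
\end{lemma}
\begin{proof}
Each node $v$ below the root will receive a point $p_v\in\Gamma$ and an open neighborhood $O_v$ of $p_v$. It will also receive open neighborhoods $H_v^\circ\subseteq H_v$ of $\alpha_{p_v}$ in the space of affine functions on $\R^2$, and two functions
\[
f_v^\pm=\alpha_{p_v}\pm h_v\sigma_{p_v}+h_v^2,\qquad h_v>0 .
\]
We proceed from the root downward. Suppose that these objects are given at a node $v_0$. Since $f^\pm_{v_0}(p_{v_0})>0$, we can choose for its children $v$ distinct points $p_v\in\Gamma$ so close to $p_{v_0}$ that $p_v\in O_{v_0}$, $f_{v_0}^\pm(p_v)>0$ and $\alpha_{p_v}\in H^\circ_{v_0}$. By continuity, we can then choose $O_v$ and $H_v$ so small that
\begin{align}
&O_v\subseteq O_{v_0},\qquad H_v\subseteq H^\circ_{v_0},\qquad f_{v_0}^\pm>0\text{ on }O_v,\label{nest}\\
&f<0\text{ on }O_v\text{ for every }f\in H_{v'}\text{ and every sibling }v'\ne v.\label{sibling}
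\end{align}
For the children of the root, the points are arbitrary distinct points of $\Gamma$ and only~\eqref{sibling} is required. Next, choose $h_v$ so small that $f_v^\pm\in H_v$ and
\[
\{\xi\mid |\alpha_{p_v}(\xi)|\le h_v^2,\ |\sigma_{p_v}(\xi)|\le2h_v\}\subseteq O_v .
\]
Finally, let $H_v^\circ$ consist of those $f\in H_v$ with $|f-\alpha_{p_v}|<h_v^2$ on $[-2,2]^2$.

For a leaf with path $v_1,\dots,v_L$, take the $2n$ box constraints at level $0$, the functions $f^\pm_{v_\ell}$ at level $\ell$, and $\alpha_p$ with $p=p_{v_L}$ at level $L+1$. Repeat a box row as often as needed to obtain $m$ rows. Then (H1) holds, and (H2) follows from~\eqref{nest} and $f^\pm_{v_L}(p)>0$. By (H2) the feasible set has an interior point, so $A\in\Pm$.

By~\eqref{nest}, every row of level greater than $\ell$ belongs to $H^\circ_{v_\ell}$. Suppose that such a row is active at a feasible point $(\xi,w)$, and write $v=v_\ell$. The definition of $H_v^\circ$ gives $|\alpha_{p_v}(\xi)|<h_v^2$. The inequalities $f_v^\pm(\xi)\ge0$ then give $|\sigma_{p_v}(\xi)|<2h_v$. Hence
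\begin{equation}\label{local}
\xi\in O_{v_\ell}.
\end{equation}
For $\ell\ge2$, \eqref{local} and~\eqref{nest} show that the rows of level $\ell-1$ are inactive. This gives (H3). Property (H4) follows from~\eqref{local} and~\eqref{sibling}.
\end{proof}

\subsection{Stability of systems with few copies}\label{sec:stable}

The next lemma is the main step. It involves only the constraints of~\eqref{form}.

\begin{lemma}\label{lem:stable}
Suppose that $m\ge2n+4k+3$ and that $S(A)\ne\emptyset$ for all $A\in\Pm$. Then there are a matrix $A$ from Lemma~\ref{lem:tree} and a dense subset $S^\circ$ of $S(A)$ with the following property. Let $(u,\nu)\in S^\circ$, and let $\tilde A$ differ from $A$ only in row $m$. If $\tilde A$ is close enough to $A$, there is $\tilde\nu$ with $(u,\tilde\nu)\in S(\tilde A)$, and $\tilde\nu\to\nu$ as $\tilde A\to A$.
\end{lemma}
\begin{proof}
Let $q$ be the number of rows of $B$. Apply Lemma~\ref{lem:tree} with $L=2k+1$ and $N=2^{q+km}$. The box rows of a leaf matrix $A$ span $\R^{n+1}$. They also ensure that every nonzero $x$ with $Ax\ge0$ is a positive multiple of $(y,1)$ for a feasible point $y$.

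\emph{Step 1: multipliers.} For each leaf $A$, apply~\eqref{gt} to the system~\eqref{form.fix}--\eqref{form.dual}. We obtain a point $(\bar u,\bar\nu)\in S(A)$, multipliers $\lambda_0\ge0$ for~\eqref{form.fix} and $\lambda_j\ge0$ for~\eqref{form.pri}, and multipliers $\eta_j$ for the equations $U_ju-A^T\nu_j=0$. Comparing coefficients of $\nu_j$ shows that the multiplier of $\nu_j\ge0$ is $A\eta_j\ge0$. What remains of~\eqref{gt} is the identity
\begin{equation}\label{identity}
\lambda_0^T(Bu-b)+\sum_{j\in J}\lambda_j^TAU_ju+\sum_{j\in J^*}\eta_j^TU_ju=0\qquad\text{for all }u.
\end{equation}
To treat both kinds of copies together, set
\[
(x_j,\pi_j)=(U_j\bar u,\lambda_j)\quad\text{for }j\in J,\qquad (x_j,\pi_j)=(\eta_j,\bar\nu_j)\quad\text{for }j\in J^*.
\]
Then $Ax_j\ge0$ and $\pi_j\ge0$. By strict complementarity, the support of $\pi_j$ is exactly the set $I_j$ of rows active at $x_j$. Note that $x_j=0$ iff $I_j$ contains all rows.

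\emph{Step 2: two leaves of the same color.} Define the color of a leaf to be the support of $\lambda_0$ together with the sets $I_j$. There are at most $N$ colors. Every node is the root of a full binary subtree that reaches depth $L$ and has leaves of a single color. This follows by induction from the leaves, since two of any $N+1$ children have such subtrees of the same color. Fix such a subtree at the root.

By (H3), each $I_j$ with $x_j\ne0$ meets at most two of the levels $1,\dots,L$. Since $L>2k$, some level $\ell\in\{1,\dots,L\}$ is met by none of these sets. Choose two leaves $A$ and $A'$ of the subtree whose paths first differ at depth $\ell$. We mark the quantities that belong to $A'$ with a prime.

\emph{Step 3: pairing.} Evaluate the identity~\eqref{identity} for $A'$ at the point $\bar u$ that belongs to $A$. Its first term vanishes, because $\lambda_0'$ and $\lambda_0$ have the same support. Using $U_j\bar u=A^T\pi_j$ for $j\in J^*$, we obtain
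\begin{equation}\label{pairing}
\sum_{j\in J}\sum_{i\in I_j}(\pi_j')_i\,(A'x_j)_i+\sum_{j\in J^*}\sum_{i\in I_j}(\pi_j)_i\,(Ax_j')_i=0 .
\end{equation}
The weights $(\pi_j)_i$ and $(\pi_j')_i$ in~\eqref{pairing} are positive. If $x_j=0$ then $x_j'=0$, and copy $j$ contributes nothing. Now let $x_j\ne0$ and $i\in I_j$.
\begin{itemize}
\item If row $i$ has level less than $\ell$, it is common to $A$ and $A'$ and is active at both $x_j$ and $x_j'$. Its term is zero.
\item Row $i$ cannot have level $\ell$, by the choice of $\ell$.
\item If row $i$ has level greater than $\ell$, its term is negative. This is (H4), with the roles of $A$ and $A'$ exchanged when $j\in J^*$.
\end{itemize}
Since the sum is zero, the last case does not occur. In particular,
\begin{equation}\label{dichotomy}
\text{for every }j,\quad\text{either }x_j=0\quad\text{or}\quad m\notin I_j .
\end{equation}

\emph{Step 4: perturbation.} Let $S^\circ$ consist of the points $(1-\epsilon)z+\epsilon(\bar u,\bar\nu)$ with $z\in S(A)$ and $0<\epsilon\le1$. This set is dense in $S(A)$. An inequality that is strict at $(\bar u,\bar\nu)$ is strict on $S^\circ$. Every other inequality has a positive multiplier, and so is tight on all of $S(A)$ by~\eqref{gt}.

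Let $(u,\nu)\in S^\circ$. For $j\in J$, \eqref{dichotomy} gives $U_ju=0$ or $(AU_ju)_m>0$. In both cases~\eqref{form.pri} survives a small change of row $m$. For $j\in J^*$, \eqref{dichotomy} gives $\nu_j>0$ or $(\nu_j)_m=0$. In the second case we keep $\nu_j$. In the first case we restore the equation in~\eqref{form.dual} by a correction of $\nu_j$ on the box rows. This correction can be chosen linear in $\tilde A-A$, so it preserves positivity for $\tilde A$ near $A$.
\end{proof}

\subsection{The lower bounds}\label{sec:bounds}

\begin{theorem}\label{thm:main}
Suppose that $2\le d\le n-1$. If a formulation satisfying Assumptions~\ref{as:fixed} and~\ref{as:cont} is exact at every $A\in\Pm$, then it has
\[
k\ge\frac{m-2n-2}{4}
\]
copies.
\end{theorem}
\begin{proof}
Suppose instead that $m\ge2n+4k+3$. Let $A$ be given by Lemma~\ref{lem:stable}, with last row $\alpha_p$. Obtain $A_\delta$ by replacing this row with $\alpha_p(\xi)+\delta y_n$. By (H2), $A_\delta\in\Pm$. We show that the output is continuous at $\delta=0$ while the minimizers jump.

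Consider the output first; the argument is a standard one in parametric optimization~\cite{Hogan}. Let $z_\delta$ be the optimal solution of~\eqref{form} for $A_\delta$. Lemma~\ref{lem:stable} and the density of $S^\circ$ provide points $\tilde z_\delta\in S(A_\delta)$ with $\tilde z_\delta\to z_0$ as $\delta\to0$. Suppose that $\|z_\delta-\tilde z_\delta\|\ge\epsilon>0$ along a sequence $\delta\to0$. Take the point at distance $\epsilon$ from $\tilde z_\delta$ on the segment from $\tilde z_\delta$ to $z_\delta$. It lies in $S(A_\delta)$, and by convexity its objective value is at most $g(\tilde z_\delta,A_\delta)$. A limit of these points is an optimal solution for $A$ at distance $\epsilon$ from $z_0$, which contradicts uniqueness. Hence $z_\delta\to z_0$. Since $\tauhat>0$ at $z_0$, the ratio $\yhat/\tauhat$ converges as $\delta\to0$.

Now consider the minimizers. By~\eqref{normal} and convexity, every feasible point of $\QP(A_\delta)$ satisfies
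\[
\phi(y)\ge\half+\alpha_p(\xi)\ge\half-\delta y_n .
\]
Take the point with $\xi=p-2|\delta|\nabla\phi_0(p)/\|\nabla\phi_0(p)\|^2$, with $y_n=2\,\mathrm{sign}(\delta)$, and with all other coordinates zero. For small $|\delta|$ it is feasible by (H1) and (H2). Its objective value is $\half-2|\delta|+O(\delta^2)$, because $\phi$ does not depend on $y_n$. Every minimizer therefore has $\delta y_n\ge2|\delta|-O(\delta^2)$ and $|y_n|\le2$. Thus $y_n\to2$ as $\delta\downarrow0$, and $y_n\to-2$ as $\delta\uparrow0$. This contradicts the convergence of $\yhat/\tauhat$.
\end{proof}

The same lemma shows that the Goldman--Tucker system has no small analogue for QPs. This statement also covers strictly convex objectives.

\begin{theorem}\label{thm:linear}
Suppose that $d\ge2$. If constraints~\eqref{form.fix}--\eqref{form.dual} satisfying Assumption~\ref{as:fixed} describe $\QP(A)$ for every $A\in\Pm$, then $k\ge(m-2n-2)/4$.
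\end{theorem}
\begin{proof}
Otherwise, take $A$ and $S^\circ$ from Lemma~\ref{lem:stable}. By density, some $(u,\nu)\in S^\circ$ has $\tauhat>0$, so $\yhat/\tauhat$ minimizes $\QP(A)$. The point $(p,0)$ is feasible with value $\half$, and $\phi\ge\half+\alpha_p$. Hence the last row is active at $\yhat/\tauhat$. Replace this row by $\alpha_p-\delta$ for a small $\delta>0$. The new matrix belongs to $\Pm$, and $u$ remains feasible with a suitable $\tilde\nu$. The output is unchanged, but it now violates the last constraint. This is a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is not merely an obstruction to exact recovery. Its proof applies to any formulation with $k<(m-2n-2)/4$ whose optimal solution is unique and has $\tauhat>0$ throughout $\Pm$. For one sign of $\delta$, the output misses the coordinate $y_n$ of every minimizer by at least $2-o(1)$, which is half the width of the box. The proof does not limit approximation of the optimal value.
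\end{remark}

\begin{remark}
Suppose that each copy may use only a prescribed subset of the rows of $A$. Then some $m/2^k$ rows belong to exactly the same subsets. Setting the remaining rows to zero gives a formulation of the form~\eqref{form} for a smaller matrix. Under the hypotheses of either theorem it follows that $m\le2^k(2n+4k+2)$. So the number of copies is still unbounded as $m$ grows.
\end{remark}

\section{A Matching Construction}\label{sec:upper}

We now show that the linear growth in \S\ref{sec:bounds} is the true order in low dimension.

\begin{theorem}\label{thm:upper}
Let $d=2$ and $n\in\{2,3\}$. There are constraints~\eqref{form.fix}--\eqref{form.dual}, with $b=0$ and $k=O(m)$, that describe $\QP(A)$ for every $A\in\Pm$. Consequently, some always feasible, strictly convex QP with $O(m)$ copies is exact on $\Pm$.
\end{theorem}
\begin{proof}
By~\eqref{normal} we may assume that $\phi=\phi_0(\xi)$. Write $\nabla\phi_0(\xi)=C_0\xi+c_0$. Let $P$ be the projection of the feasible set onto the $\xi$-plane. By Euler's formula, this polygon has at most $M=2m$ vertices. Let $K\subset\R^3$ be the cone generated by the points $(\xi,1)$ with $\xi\in P$. The condition $x\in K$ costs one copy of type~\eqref{form.pri}. By Farkas' lemma, the condition $r\in K^*$ costs one copy of type~\eqref{form.dual}.

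List the vertices counterclockwise and cyclically as $p_1,p_2,\dots\in\R^3$, each with last coordinate $1$. Define
\[
r_i=p_i\times p_{i+1},\qquad V_i=\R_+p_i,\qquad R_i=\R_+r_i,\qquad E_i=V_i+V_{i+1}=K\cap r_i^\perp .
\]
We express each of these cones through its predecessor.

\emph{From a vertex to the next edge.} For $x\in\R^3$, the vector $x_lp_i$ is the unique element of $V_i-V_i$ whose last coordinate is $x_l$. Hence the equation $r=p_i\times x=\sum_{l=1}^3(x_lp_i)\times e_l$ can be written with fixed linear constraints and six auxiliary vectors in $V_i$. A directed line from $p_i$ through another point of $P$ has $P$ on its left iff that point lies on the edge from $p_i$ to $p_{i+1}$. Therefore
\begin{equation}\label{edge}
E_i=\{x\in K\mid p_i\times x\in K^*\},\qquad R_i=\{p_i\times x\mid x\in E_i\}.
\end{equation}

\emph{From an edge to the next vertex.} The dual cone of $E_i$ is $K^*+R_i-R_i$. For $o\in\{\pm e_1,\pm e_2\}$, let
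\[
T_{i,o}=\{x\in E_i\mid x\times o\in K^*+R_i-R_i,\ \ x_3\le o^Tr\text{ for some }r\in R_i\}.
\]
If $o^Tr_i\le0$, the last condition gives $T_{i,o}=\{0\}$. If $o^Tr_i>0$, that condition is vacuous. In this case write $x=ap_i+a'p_{i+1}$ with $a,a'\ge0$. Then
\[
(x\times o)^Tp_i=a'\,o^Tr_i,\qquad(x\times o)^Tp_{i+1}=-a\,o^Tr_i ,
\]
so $x\times o\in E_i^*$ iff $a=0$. At least one $o$ has $o^Tr_i>0$, and hence
\begin{equation}\label{vertex}
V_{i+1}=\sum_oT_{i,o}.
\end{equation}

\emph{The first vertex.} Let $E_0=\{x\in K\mid(0,x_3,-x_2)\in K^*\}$ and $R_0=\{(0,x_3,-x_2)\mid x\in E_0\}$. These are the face of $K$ on which $\xi_2$ is least and its supporting ray. If $E_0$ is an edge, the right side of~\eqref{vertex} with $i=0$ is its counterclockwise endpoint. If $E_0$ is a vertex, the right side is $E_0$ itself. In both cases we start the numbering so that this ray is $V_1$.

\emph{The optimality conditions.} Consider the $2M+1$ sets of pairs
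\[
K\times\{0\},\qquad E_i\times R_i,\qquad V_{i+1}\times(R_i+R_{i+1}),\qquad i=1,\dots,M .
\]
Choose one pair $(x,r)$ from each set, and impose on it the equation $(r_1,r_2)=C_0(x_1,x_2)+c_0x_3$. Each pair satisfies $x\in K$, $r\in K^*$ and $r^Tx=0$. So a nonzero $x$ is a positive multiple of $(\xi,1)$ for a minimizer $\xi$ of $\phi_0$ over $P$. Conversely, the sets cover the interior, the edges and the vertices of $P$ with their normal cones, so at least one of them admits a nonzero $x$. Let $(\widehat\xi,\tauhat)$ be the sum of all the vectors $x$. Let $\yhat$ extend $\widehat\xi$ and satisfy $A(\yhat,\tauhat)\ge0$. These homogeneous constraints describe $\QP(A)$.

\emph{Counting the copies.} By~\eqref{edge}, membership in $E_i$ or $R_i$ expands into $O(1)$ copies and $O(1)$ memberships in $V_i$. By~\eqref{vertex}, so does membership in $V_{i+1}$. A direct recursion would have exponential size. However, $V_i$ is an extreme ray of $K$, so
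\[
x^1,\dots,x^s\in V_i\quad\Longleftrightarrow\quad x^1,\dots,x^s\in K\ \text{ and }\ x^1+\dots+x^s\in V_i .
\]
For $i=M+1,M,\dots,1$ in turn, merge all memberships in $V_i$ by this rule, and expand only the one that remains. At each index there are $O(1)$ memberships to merge. They come from the optimality conditions and from the single expansion at index $i+1$. The total is $O(M)=O(m)$ copies. The last assertion of the theorem follows from Lemma~\ref{lem:proj}.
\end{proof}

\section{Conclusions \& Future Work}\label{sec:concl}

We studied uniquely solvable formulations built from copies of the feasible cone and its dual. Over full-dimensional polytopes, the number of copies can be bounded independently of $m$ exactly when $\rank[C\ c]\in\{0,1,n\}$. For every other rank it grows at least linearly in $m$, and for $n=3$ it is $\Theta(m)$. In this sense, the small size and strict convexity of the HQP do not extend together to general convex QPs.

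Three questions remain. First, we do not know the true order of growth for $n>3$. Second, if $C$ is singular and $\rank[C\ c]=n\ge2$, the QP has a unique minimizer over every polytope. Our argument does not decide whether a strictly convex QP formulation with few copies exists in that case. Third, it would be interesting to prove a lower bound when the hard constraints may combine slacks and multipliers arbitrarily, or when the output may be read from the multipliers of the formulation.

\end{document}
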